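\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\defeq{\mathrel{\mathop:}=}
\def\ip#1#2{\left\langle#1,#2\right\rangle}
\def\fd#1#2{\frac{\delta #1}{\delta #2}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\Iv{I_{\mathrm{v}}}
\def\g{\mathrm{g}}
\def\bOmega{\boldsymbol{\Omega}}
\def\bGamma{\boldsymbol{\Gamma}}
\def\bPi{\boldsymbol{\Pi}}
\def\bY{\mathbf{Y}}
\def\bP{\mathbf{P}}
\def\bn{\mathbf{n}}
\def\bzero{\mathbf{0}}
\def\bE#1{\mathbf{E}_{#1}}
\newcommand\ad{\operatorname{ad}}

\title[A Short Proof of Nonholonomic Euler--Poincar\'e Matching]{A Short Proof of Matching for Nonholonomic Euler--Poincar\'e Equations with Internal Rotors}
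\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We give a short proof of the matching theorem of Garcia and Ohsawa for Euler--Poincar\'e equations with symmetry-breaking nonholonomic constraints.
  As in their work, the kinetic energy tensor is constant, and the controls act on rotors that do not enter the constraints.
  Completing a square shows that the matching conditions change only the inertia of the rotors, a fact known for unconstrained systems.
  The controlled and free equations therefore agree with their Lagrange multipliers still in place.
  We also prove their quasivelocity form of the equations and recover their control law.
  For the pendulum skate with one rotor, we show without computing a Hessian that, among the gains for which this feedback is defined, their condition for the stability of upright sliding in the reduced system is both sufficient and necessary.
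\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivating Example: Balancing a Skate}
Picture a rigid body mounted on a blade that glides on flat ice.
The blade may turn and lean, but it may neither pitch nor slip sideways.
When the body is upright, its center of mass lies directly over the contact point.
This is the integrable skater model of Gzenda and Putkaradze~\cite{GzPu}, which Garcia and Ohsawa~\cite{GaOh} call the \textit{pendulum skate}.
Both gravity and the ice single out the vertical direction.
The reduced equations on $\mathfrak{se}(3)$ hence carry that direction as an advected parameter $\bGamma$, which appears in the potential and in the constraints.

Straight upright gliding is unstable, and one would like to balance it with a rotor.
To this end, Garcia and Ohsawa extended the Euler--Poincar\'e matching theorem of Bloch, Leonard, and Marsden~\cite{BlLeMa} to constraints that depend on an advected parameter.
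Earlier nonholonomic matching results include those of Zenkov et al.~\cite{ZeBlLeMa} for low-dimensional systems and of Schneider~\cite{Sc} for the Chaplygin top.

The Lagrange multipliers are treated in \cite{GaOh} as the main obstacle to matching.
The proof there first removes them using a moving basis of the Lie algebra.
It then expands the momenta of the controlled Lagrangian in that basis and compares them with the original momenta.
We know of no other proof of the nonholonomic theorem.
Our purpose is to show that matching requires none of these steps.

\subsection{Main Results and Outline}
We prove both general results of \cite{GaOh}, the quasivelocity equations and the matching theorem, under their original hypotheses.
We do the same for the stabilization of the skate.
No result of \cite{GaOh} or \cite{BlLeMa} is used in the proofs.

In Section~\ref{sec:setting}, we state the equations of motion.
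In Section~\ref{sec:quasi}, we derive their quasivelocity form \cite[Theorem~12]{GaOh} as Theorem~\ref{thm:quasi}.
The idea there is the classical projection onto a basis of the constraint space, as in \cite{BlMaZe,GaOh}; we only condense it to one product rule.

The main simplification is in Section~\ref{sec:matching}, where we prove the matching theorem \cite[Proposition~16]{GaOh} as Theorem~\ref{thm:matching}.
It concerns a constant kinetic energy tensor and unconstrained rotors.
Under the matching conditions, the controlled Lagrangian is the original one with the rotor inertia $J$ replaced by another matrix $\rho$.
The equation containing the multipliers does not involve this block of the tensor, so that equation is identical in the two systems.
Only the rotor equation is left, and it gives the control law.

The algebraic fact behind this argument is not new.
For unconstrained Lie--Poisson systems, Hochgerner~\cite[Proposition~2.5 and Section~2.D]{Ho} identifies the conditions of \cite{BlLeMa} with the equality of the two other blocks of the tensor, also starting from the completed square.
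Contreras and Ohsawa~\cite{CoOh} obtain their matching conditions on semidirect products by a similar comparison.
What we add is a one-line verification of this fact, and the observation that it settles the nonholonomic problem before any multiplier is eliminated.

In Section~\ref{sec:stabilization}, we prove the stabilization result \cite[Proposition~19]{GaOh} by showing that a level set of the invariants is a single point.
The proof allows perturbations of the rotor speed and needs no ordering of the moments of inertia.
We also show that every other gain for which the feedback is defined leaves the equilibrium unstable.
We do not treat the spinning equilibrium studied in \cite{GaOh}.

\section{Nonholonomic Euler--Poincar\'e Equations with Rotors}
\label{sec:setting}
\subsection{Equations of Motion}
All spaces below are finite-dimensional, and all maps and curves are smooth.
Let $\mathfrak{s}$ be an $n$-dimensional Lie algebra with a representation $(\xi,\Gamma)\mapsto\xi\Gamma$ on the dual $X^{*}$ of a vector space $X$.
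Define $\ad^{*}$ and the bilinear map $\mathbf{K}\colon X\times X^{*}\to\mathfrak{s}^{*}$ by
\begin{equation*}
  \ip{\ad_{\xi}^{*}\mu}{\eta}=\ip{\mu}{[\xi,\eta]},
  \qquad
  \ip{\mathbf{K}(\mathsf{x},\Gamma)}{\eta}=-\ip{\eta\Gamma}{\mathsf{x}}.
\end{equation*}
The constraints are given by maps $\psi^{1},\dots,\psi^{r}\colon X^{*}\to\mathfrak{s}^{*}$.
We let $\Gamma$ range over a set $\mathcal{O}\subset X^{*}$ on which their values are linearly independent, and put $\mathfrak{d}(\Gamma)\defeq\bigcap_{\nu}\ker\psi^{\nu}(\Gamma)$.

Let $\omega=\dot{\theta}\in\mathfrak{h}\cong\R^{s}$ be the vector of rotor speeds; $s=0$ means that there are no rotors.
For a reduced Lagrangian $\ell\colon\mathfrak{s}\times\mathfrak{h}\times X^{*}\to\R$, write
\begin{equation*}
  \mu\defeq\fd{\ell}{\xi},
  \qquad
  \pi\defeq\fd{\ell}{\omega},
  \qquad
  f\defeq\mathbf{K}\Bigl(\fd{\ell}{\Gamma},\Gamma\Bigr).
\end{equation*}
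With rotor torque $u\in\mathfrak{h}^{*}$, multipliers $\lambda_{\nu}$, and summation over repeated indices, the equations of motion are
\begin{subequations}
  \label{eq:EP}
  \begin{align}
    \dot{\mu}&=\ad_{\xi}^{*}\mu+f+\lambda_{\nu}\psi^{\nu}(\Gamma), \label{eq:EP-body}\\
    \dot{\Gamma}&=-\xi\Gamma,\qquad \xi\in\mathfrak{d}(\Gamma), \label{eq:EP-Gamma}\\
    \dot{\pi}&=u. \label{eq:EP-rotor}
  \end{align}
\end{subequations}
See \cite{Sc,GaYo,GaOh} for their origin in the Lagrange--d'Alembert principle.
The theorems below are statements about \eqref{eq:EP} itself and do not depend on that derivation.

\subsection{Pendulum Skate}
The following model, taken from \cite{GzPu,GaOh}, is our running example.

\begin{example}[Pendulum skate with a rotor]
  \label{ex:skate}
  Let $\xi=(\bOmega,\bY)\in\mathfrak{se}(3)\cong\R^{3}\times\R^{3}$ and $\bGamma\in X^{*}\cong\R^{3}$, with
  \begin{equation}
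    \label{eq:se3}
    [\xi,(\mathbf{a},\mathbf{b})]=(\bOmega\times\mathbf{a},\,\bOmega\times\mathbf{b}-\mathbf{a}\times\bY),
    \qquad
    \xi\bGamma=\bOmega\times\bGamma,
    \qquad
    \mathbf{K}(\mathbf{y},\bGamma)=(\mathbf{y}\times\bGamma,\bzero).
  \end{equation}
  In the body frame $\{\bE1,\bE2,\bE3\}$, the blade and the rotor axis point along $\bE1$, and the center of mass is at $l\bE3$.
  The Lagrangian is
  \begin{equation}
    \label{eq:ell-skate}
    \ell=\frac12\bigl(I_{1}\Omega_{1}^{2}+\cI_{2}\Omega_{2}^{2}+\cI_{3}\Omega_{3}^{2}\bigr)
    +\frac{J_{1}}{2}(\Omega_{1}+\omega)^{2}
    +\frac{m}{2}\|\bY+l\,\bOmega\times\bE3\|^{2}-m\g l\,\Gamma_{3}.
  \end{equation}
  Here $I_{i}$ and $J_{i}$ are the moments of inertia of the body and the rotor, $\cI_{i}\defeq I_{i}+J_{i}$, $m$ is the total mass, and $\g$ is the gravitational acceleration.
  All these constants and $l$ are positive.

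  Set $\bn\defeq\bGamma\times\bE1$.
  The constraints that forbid pitching, leaving the ice, and side slip are
  \begin{equation*}
    \bn\cdot\bOmega=0,\qquad \bGamma\cdot\bY=0,\qquad \bn\cdot\bY=0.
  \end{equation*}
  By \eqref{eq:EP-Gamma} and the first constraint, $\|\bGamma\|$ and $\Gamma_{1}$ are constant.
  The blade is horizontal, so we take $\mathcal{O}=\{\bGamma\neq\bzero\mid\Gamma_{1}=0\}$.
  The physical states are those with $\|\bGamma\|=1$.
\end{example}

\section{Equations in Quasivelocities}
\label{sec:quasi}
\subsection{Hamel Basis}
A \textit{Hamel basis} is a basis $\{\cE_{i}(\Gamma)\}_{i=1}^{n}$ of $\mathfrak{s}$, defined for $\Gamma$ near $\mathcal{O}$, whose first $n-r$ elements span $\mathfrak{d}(\Gamma)$ for $\Gamma\in\mathcal{O}$.
Greek indices $\alpha,\beta$ label those elements.
We write $\xi=v^{\alpha}\cE_{\alpha}(\Gamma)$ for $\xi\in\mathfrak{d}(\Gamma)$, and $p_{i}\defeq\ip{\mu}{\cE_{i}}$.
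Derivatives of $\ell$ are always taken before this expression for $\xi$ is substituted.

Let $\{\mathbf{e}_{j}\}$ and $\{\mathbf{e}_{*}^{k}\}$ be dual bases of $X$ and $X^{*}$, and write $\Gamma=\Gamma_{k}\mathbf{e}_{*}^{k}$.
The coefficients used in \cite{GaOh} are defined by
\begin{equation}
  \label{eq:coefficients}
  \begin{gathered}
    \mathcal{C}^{i}_{\alpha\beta}\,\cE_{i}=[\cE_{\alpha},\cE_{\beta}],
    \qquad
    \mathcal{F}^{i}_{\alpha\beta}\,\cE_{i}=D\cE_{\alpha}(\Gamma)\cdot(\cE_{\beta}\Gamma),
    \qquad
    \mathcal{B}^{i}_{\alpha\beta}=\mathcal{C}^{i}_{\alpha\beta}+\mathcal{F}^{i}_{\alpha\beta},
    \\
    \mathcal{K}^{k}_{\alpha j}=\ip{\mathbf{K}(\mathbf{e}_{j},\mathbf{e}_{*}^{k})}{\cE_{\alpha}},
    \qquad
    \varkappa^{k}_{j\beta}=\ip{\cE_{\beta}\,\mathbf{e}_{*}^{k}}{\mathbf{e}_{j}}.
  \end{gathered}
\end{equation}
Along a curve that satisfies \eqref{eq:EP-Gamma}, the chain rule thus reads
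\begin{equation}
  \label{eq:Edot}
  \dot{\cE}_{\alpha}=-\mathcal{F}^{i}_{\alpha\beta}\,v^{\beta}\,\cE_{i}.
\end{equation}

\subsection{Removing the Multipliers}
\begin{theorem}[{\cite[Theorem~12]{GaOh}}]
  \label{thm:quasi}
  Let $\ell$ be any reduced Lagrangian and $\{\cE_{i}\}$ a Hamel basis.
  A curve $(\xi,\omega,\Gamma)$ with $\Gamma\in\mathcal{O}$ and $\xi=v^{\alpha}\cE_{\alpha}(\Gamma)$ satisfies \eqref{eq:EP-body} and \eqref{eq:EP-Gamma} for some multipliers if and only if
  \begin{equation}
    \label{eq:quasi}
    \dot{p}_{\alpha}=-\mathcal{B}^{i}_{\alpha\beta}\,p_{i}\,v^{\beta}
    +\mathcal{K}^{k}_{\alpha j}\,\frac{\partial\ell}{\partial\Gamma_{j}}\,\Gamma_{k},
    \qquad
    \dot{\Gamma}_{j}=-\varkappa^{k}_{j\beta}\,v^{\beta}\,\Gamma_{k}.
  \end{equation}
\end{theorem}
\begin{proof}
  The second equation is \eqref{eq:EP-Gamma} in components, so assume that it holds.
  Multipliers exist exactly when $\dot{\mu}-\ad_{\xi}^{*}\mu-f$ annihilates every $\cE_{\alpha}$.
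  By the product rule, this means
  \begin{equation}
    \label{eq:balance}
    \dot{p}_{\alpha}=\ip{\mu}{\dot{\cE}_{\alpha}+[\xi,\cE_{\alpha}]}+\ip{f}{\cE_{\alpha}}.
  \end{equation}
  This is the first equation of \eqref{eq:quasi}, because $\dot{\cE}_{\alpha}+[\xi,\cE_{\alpha}]=-\mathcal{B}^{i}_{\alpha\beta}v^{\beta}\cE_{i}$ by \eqref{eq:coefficients} and \eqref{eq:Edot}, and $\mathbf{K}$ is bilinear.
\end{proof}

\begin{example}[Equations of the skate]
  \label{ex:skate-quasi}
  In Example~\ref{ex:skate}, take $\cE_{1}=(\bE1,\bzero)$, $\cE_{2}=(\bGamma,\bzero)$, and $\cE_{3}=(\bzero,\bE1)$, and complete the basis with $(\bn,\bzero)$, $(\bzero,\bGamma)$, and $(\bzero,\bn)$.
  Then $v^{1},v^{2},v^{3}$ are the rates of leaning, turning, and sliding.
  Define
  \begin{gather*}
    \Iv\defeq\cI_{2}\Gamma_{2}^{2}+\cI_{3}\Gamma_{3}^{2},
    \qquad
    V\defeq v^{3}+l\,\Gamma_{2}v^{2},
    \\
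    F\defeq(\cI_{2}-\cI_{3})\Gamma_{2}\Gamma_{3}(v^{2})^{2}+ml\,\Gamma_{3}v^{2}V+m\g l\,\Gamma_{2}.
  \end{gather*}
  Evaluating \eqref{eq:balance} (see Appendix~\ref{app:skate}) turns \eqref{eq:EP} into
  \begin{subequations}
    \label{eq:skate}
    \begin{gather}
      (I_{1}+ml^{2})\,\dot{v}^{1}+u=F,
      \qquad
      J_{1}(\dot{v}^{1}+\dot{\omega})=u,
      \label{eq:skate-a}\\
      \frac{d}{dt}(\Iv v^{2})=0,
      \qquad
      \dot{V}=-l\,\Gamma_{3}v^{1}v^{2},
      \qquad
      \dot{\Gamma}_{2}=v^{1}\Gamma_{3},
      \qquad
      \dot{\Gamma}_{3}=-v^{1}\Gamma_{2}.
      \label{eq:skate-b}
    \end{gather}
  \end{subequations}
\end{example}

\section{Matching with the Multipliers in Place}
\label{sec:matching}
\subsection{Controlled Lagrangian}
For a symmetric matrix $Q$, we write $Q[x]\defeq\ip{Qx}{x}$.
From now on, let $\ell=K(\xi,\omega)-U(\Gamma)$ with
\begin{equation}
  \label{eq:K}
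  2K(\xi,\omega)=A[\xi]+2\ip{B\xi}{\omega}+J[\omega].
\end{equation}
The matrices $A$, $B$, and $J$ are constant, $A$ and $J$ are symmetric, and $J$ is invertible.
In \cite{GaOh} they are denoted by $\mathbb{G}_{ij}$, $\mathbb{G}_{ai}$, and $\mathbb{G}_{ab}$.

The controlled Lagrangian of \cite{BlLeMa,GaOh} is $\tilde{\ell}=\tilde{K}(\xi,\omega)-U(\Gamma)$, where
\begin{equation}
  \label{eq:Ktilde}
  2\tilde{K}(\xi,\omega)\defeq 2K(\xi,\omega+\tau\xi)+\sigma[\tau\xi]
  +(\rho-J)\bigl[\omega+(J^{-1}B+\tau)\xi\bigr].
\end{equation}
Its parameters are a constant linear map $\tau\colon\mathfrak{s}\to\mathfrak{h}$ and constant invertible symmetric matrices $\sigma$ and $\rho$.
No definiteness is assumed.
We call \eqref{eq:EP} with the Lagrangian $\ell$ the \textit{controlled system}, and \eqref{eq:EP} with the Lagrangian $\tilde{\ell}$ and $u=0$ the \textit{free system}.

\subsection{Matching Theorem}
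\begin{theorem}[{\cite[Proposition~16]{GaOh}}]
  \label{thm:matching}
  Let $\ell$ and $\tilde{\ell}$ be as above, and suppose that
  \begin{equation}
    \label{eq:matching}
    \tau=-\sigma^{-1}B,
    \qquad
    \sigma^{-1}+\rho^{-1}=J^{-1}.
  \end{equation}
  Then the free system has the same solutions, with the same multipliers, as the controlled system with
  \begin{equation}
    \label{eq:u}
    u=-J\tau\dot{\xi}.
  \end{equation}
  In any Hamel basis, the quasivelocity forms of the two systems also have the same solutions, and \eqref{eq:u} reads
  \begin{equation}
    \label{eq:u-quasi}
    u_{a}=J_{ab}\bigl(\mathcal{T}^{b}_{i}\,\mathcal{F}^{i}_{\alpha\beta}\,v^{\alpha}v^{\beta}
    -\mathcal{T}^{b}_{\alpha}\,\dot{v}^{\alpha}\bigr)
    \quad\text{with}\quad
    \mathcal{T}^{b}_{i}\defeq(\tau\cE_{i})^{b}.
  \end{equation}
\end{theorem}
\begin{proof}
  Put $y=B\xi$ and complete the square in \eqref{eq:K}:
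  \begin{equation}
    \label{eq:square}
    2K(\xi,\omega)=A[\xi]-J^{-1}[y]+J[\omega+J^{-1}y].
  \end{equation}
  By \eqref{eq:matching}, we have $\sigma[\tau\xi]=\sigma^{-1}[y]$ and $J^{-1}y+\tau\xi=\rho^{-1}y$.
  When \eqref{eq:square} is inserted into \eqref{eq:Ktilde}, the two terms $\pm J[\omega+\rho^{-1}y]$ cancel, leaving
  \begin{equation*}
    2\tilde{K}(\xi,\omega)=A[\xi]-(J^{-1}-\sigma^{-1})[y]+\rho[\omega+\rho^{-1}y].
  \end{equation*}
  Since $J^{-1}-\sigma^{-1}=\rho^{-1}$, this is \eqref{eq:square} with $\rho$ in place of $J$.
  Hence
  \begin{equation}
    \label{eq:key}
    \tilde{\ell}=\ell+\tfrac12(\rho-J)[\omega].
  \end{equation}

  The added term involves neither $\xi$ nor $\Gamma$, so the two systems share \eqref{eq:EP-body} and \eqref{eq:EP-Gamma}.
  Their rotor momenta $\pi=y+J\omega$ and $\tilde{\pi}=y+\rho\,\omega$ satisfy
  \begin{equation*}
    \rho^{-1}\tilde{\pi}=\omega+\rho^{-1}y=J^{-1}\pi+\tau\xi.
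  \end{equation*}
  Thus $\dot{\tilde{\pi}}=0$ if and only if $\dot{\pi}=-J\tau\dot{\xi}$, which proves the first assertion.

  The second assertion follows by applying Theorem~\ref{thm:quasi} to each system.
  Finally, \eqref{eq:Edot} gives $\dot{\xi}=\dot{v}^{\alpha}\cE_{\alpha}-\mathcal{F}^{i}_{\alpha\beta}v^{\alpha}v^{\beta}\cE_{i}$, which turns \eqref{eq:u} into \eqref{eq:u-quasi}.
\end{proof}

\begin{remark}[Why the constraints play no role]
  The proof of the first assertion uses no property of the bracket, the representation, or the maps $\psi^{\nu}$.
  All that matters is that no constraint force appears in \eqref{eq:EP-rotor}.
  This explains why the conditions found in \cite{GaOh} are exactly the unconstrained conditions of \cite{BlLeMa}.
  The Hamel basis serves only to restate the conclusion in the variables of \cite{GaOh}.
\end{remark}

\begin{example}[Feedback for the skate]
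  For \eqref{eq:ell-skate}, we have $J=J_{1}$ and $B\xi=J_{1}\Omega_{1}=J_{1}v^{1}$.
  Every scalar $\sigma\notin\{0,J_{1}\}$ determines $\tau$ and $\rho$ through \eqref{eq:matching}, and \eqref{eq:u} becomes $u=(J_{1}^{2}/\sigma)\dot{v}^{1}$.
  With this torque, \eqref{eq:skate-a} reads
  \begin{equation}
    \label{eq:closed-loop}
    M\dot{v}^{1}=F,
    \qquad
    \dot{\omega}=\Bigl(\frac{J_{1}}{\sigma}-1\Bigr)\dot{v}^{1},
    \qquad\text{where}\quad
    M\defeq I_{1}+ml^{2}+\frac{J_{1}^{2}}{\sigma}.
  \end{equation}
  If $M\neq0$, the torque is therefore the state feedback
  \begin{equation}
    \label{eq:feedback}
    u=\frac{J_{1}^{2}}{\sigma M}\,F.
  \end{equation}
  Conversely, substituting \eqref{eq:feedback} into \eqref{eq:skate-a} gives \eqref{eq:closed-loop} whenever $\sigma\neq0$ and $M\neq0$.
\end{example}

\begin{remark}
  The law $u=(J_{1}^{2}/\sigma)\dot{v}^{1}$ is the one whose stability is analyzed in \cite{GaOh}.
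  Its expanded form in \cite[Example~18]{GaOh} has $I_{1}+ml^{2}$ in place of $M$, and $I_{2}-I_{3}$ in place of $\cI_{2}-\cI_{3}$.
  We read these as misprints.
\end{remark}

\section{Stabilization of Upright Sliding}
\label{sec:stabilization}
The closed-loop equations \eqref{eq:skate-b} and \eqref{eq:closed-loop} define a smooth vector field in the variables $\zeta=(v^{1},v^{2},v^{3},\Gamma_{2},\Gamma_{3},\omega)$ on the open set $(\Gamma_{2},\Gamma_{3})\neq(0,0)$ of $\R^{6}$.
For all $Y_{0},\omega_{0}\in\R$, it has the \textit{sliding equilibrium}
\begin{equation*}
  \zeta_{\mathrm{sl}}\defeq(0,0,Y_{0},0,1,\omega_{0}).
\end{equation*}
We test its stability with a sum of squares of invariants, a classical device associated with Pozharitskii; see \cite[Chapter~IV]{RoHaLa}.
The invariants $C_{1}$ and $C_{2}$ below are those found in \cite{GzPu} and used in \cite{GaOh}.

\begin{proposition}[{cf.\ \cite[Proposition~19]{GaOh}}]
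  \label{prop:stability}
  Suppose that $\sigma\neq0$ and $M\neq0$.
  Under the feedback \eqref{eq:feedback}, the equilibrium $\zeta_{\mathrm{sl}}$ is Lyapunov stable if and only if $M<0$, that is,
  \begin{equation*}
    -\frac{J_{1}^{2}}{I_{1}+ml^{2}}<\sigma<0.
  \end{equation*}
\end{proposition}
\begin{proof}
  Consider the functions
  \begin{gather*}
    C_{0}=\Gamma_{2}^{2}+\Gamma_{3}^{2},
    \qquad
    C_{1}=\Iv v^{2},
    \qquad
    C_{2}=V+l\,C_{1}\int_{0}^{\Gamma_{2}}\frac{dx}{\cI_{2}x^{2}+\cI_{3}(C_{0}-x^{2})},
    \\
    C_{3}=\omega+\Bigl(1-\frac{J_{1}}{\sigma}\Bigr)v^{1},
    \qquad
    C_{4}=\frac{M}{2}(v^{1})^{2}+\frac{C_{1}^{2}}{2\Iv}+\frac{m}{2}V^{2}+m\g l\,\Gamma_{3}.
  \end{gather*}
  They are smooth, since the denominator of the integrand is at least $\min(\cI_{2},\cI_{3})\,C_{0}>0$.
  Conservation of $C_{0}$, $C_{1}$, and $C_{3}$ is immediate from \eqref{eq:skate-b} and \eqref{eq:closed-loop}.
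  The same equations give
  \begin{align*}
    \dot{C}_{2}&=-l\,\Gamma_{3}v^{1}v^{2}+l\,C_{1}\,v^{1}\Gamma_{3}/\Iv=0,\\
    \dot{C}_{4}&=v^{1}\bigl(F-(\cI_{2}-\cI_{3})\Gamma_{2}\Gamma_{3}(v^{2})^{2}-ml\,\Gamma_{3}v^{2}V-m\g l\,\Gamma_{2}\bigr)=0.
  \end{align*}
  Hence $W(\zeta)\defeq\sum_{j=0}^{4}\bigl(C_{j}(\zeta)-C_{j}(\zeta_{\mathrm{sl}})\bigr)^{2}$ is conserved.

  Let $M<0$, and suppose that $W(\zeta)=0$.
  Then $C_{1}=0$ gives $v^{2}=0$, and $C_{2}=Y_{0}$ gives $V=v^{3}=Y_{0}$.
  The condition on $C_{4}$ becomes
  \begin{equation*}
    \frac{M}{2}(v^{1})^{2}=m\g l\,(1-\Gamma_{3}).
  \end{equation*}
  The left side is nonpositive, and the right side is nonnegative because $C_{0}=1$.
  So $v^{1}=0$ and $(\Gamma_{2},\Gamma_{3})=(0,1)$, and then $C_{3}=\omega_{0}$ gives $\omega=\omega_{0}$.
  Thus $W$ vanishes only at $\zeta_{\mathrm{sl}}$, and it has a positive minimum on each sphere of radius $\varepsilon\in(0,1)$ about that point.
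  A solution starting close enough to $\zeta_{\mathrm{sl}}$ has a smaller value of $W$, and so it stays inside the sphere for all time.

  Now let $M>0$.
  Every solution of $M\ddot{\phi}=m\g l\sin\phi$ gives the closed-loop solution
  \begin{equation*}
    \zeta=\bigl(\dot{\phi},\,0,\,Y_{0},\,\sin\phi,\,\cos\phi,\,\omega_{0}+(J_{1}/\sigma-1)\dot{\phi}\bigr).
  \end{equation*}
  If $\phi$ starts from rest at $\phi_{0}\in(0,\pi/2)$, then $M\ddot{\phi}\ge m\g l\sin\phi_{0}>0$ until $\phi=\pi/2$.
  It therefore reaches $\pi/2$ however small $\phi_{0}$ is, and $\zeta_{\mathrm{sl}}$ is unstable.
\end{proof}

\appendix
\section{Derivation of the Skate Equations}
\label{app:skate}
In the basis of Example~\ref{ex:skate-quasi}, we have $\bOmega=v^{1}\bE1+v^{2}\bGamma$, $\bY=v^{3}\bE1$, and $\bn=(0,\Gamma_{3},-\Gamma_{2})$.
Thus $\dot{\bGamma}=\bGamma\times\bOmega=v^{1}\bn$, which gives the last two equations of \eqref{eq:skate-b}.

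Differentiating \eqref{eq:ell-skate} gives $\pi=J_{1}(v^{1}+\omega)$, $f=(m\g l\,\Gamma_{2}\bE1,\bzero)$, and $\mu=(\bPi,\bP)$ with
\begin{equation*}
  \bPi=\bigl((I_{1}+ml^{2})v^{1}+\pi,\ \cI_{2}\Gamma_{2}v^{2}+mlV,\ \cI_{3}\Gamma_{3}v^{2}\bigr),
  \qquad
  \bP=m\,(V,\,-lv^{1},\,0).
\end{equation*}
Consequently,
\begin{equation*}
  p_{1}=(I_{1}+ml^{2})v^{1}+\pi,
  \qquad
  p_{2}=\Iv v^{2}+ml\,\Gamma_{2}V,
  \qquad
  p_{3}=mV.
\end{equation*}
By \eqref{eq:se3}, the vectors $\dot{\cE}_{\alpha}+[\xi,\cE_{\alpha}]$ for $\alpha=1,2,3$ are $(v^{2}\bn,\bzero)$, $(\bzero,-v^{3}\bn)$, and $(\bzero,v^{2}\bn)$.
Since
\begin{equation*}
  \bPi\cdot\bn=(\cI_{2}-\cI_{3})\Gamma_{2}\Gamma_{3}v^{2}+ml\,\Gamma_{3}V,
  \qquad
  \bP\cdot\bn=-ml\,\Gamma_{3}v^{1},
\end{equation*}
equation \eqref{eq:balance} becomes
\begin{equation*}
  \dot{p}_{1}=F,
  \qquad
  \dot{p}_{2}=ml\,\Gamma_{3}v^{1}v^{3},
  \qquad
  \dot{p}_{3}=-ml\,\Gamma_{3}v^{1}v^{2}.
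\end{equation*}
The first of these and $\dot{\pi}=u$ form \eqref{eq:skate-a}.
The third is the equation for $V$ in \eqref{eq:skate-b}.
It implies $\frac{d}{dt}(\Gamma_{2}V)=\Gamma_{3}v^{1}(V-l\,\Gamma_{2}v^{2})=\Gamma_{3}v^{1}v^{3}$, so the second is equivalent to $\frac{d}{dt}(\Iv v^{2})=0$.

\end{document}
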